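# The Price of a Forced Move: Exact Regret Exponents for Particle Thompson Sampling in Tree Search

Claude

*Autonomous unpublished manuscript*

## Abstract

Particle Thompson Sampling for Monte-Carlo Tree Search (PATS) represents each action by particles and selects actions by reweighting them at random. Each particle is a reward plus the current value estimate of the next state. We ask what happens when a move with no alternative is inserted between a decision and its reward. The decision problem is unchanged, but the particles become running averages. We determine the regret exponent of PATS on every finite stochastic tree whose only decision is at the root. After $n$ trajectories the regret is $O(\log n)$ if a variational quantity $\theta$ exceeds $1$, and $n^{1-\theta+o(1)}$ otherwise. With no inserted move, PATS is asymptotically optimal. With $d\ge1$ of them and two actions, its worst-case regret has order $\binom{2d}{d}n/\log n$. Regret against a close alternative is also at least polynomial on general trees with unique optimal actions, as soon as the optimal return has any randomness below the first step. The $O(n^{-1})$ rate announced for the root value therefore fails, and no other fixed polynomial rate can replace it.

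## 1 Introduction

Monte-Carlo Tree Search (MCTS) combines a rule for choosing actions with a rule for passing values up the tree. Dam, Driss and Maillard [1] proposed PATS for stochastic environments. Its selection rule is Non-Parametric Thompson Sampling (NPTS) [2], which attains the Burnetas–Katehakis lower bound [3] in bandits with bounded rewards. Its backup stores the particle $r+\widehat V(s')$ and never revises it.

Take a bandit on which PATS is optimal, and delay each reward by one forced move. A planner that samples returns would not notice the change. *What does the forced move cost PATS?*

The cost has two sources. The particles now cluster around their mean, so the action appears to have no variance. Meanwhile, early rewards enter every later particle, so the particle mean fluctuates more than before. We quantify the combined effect exactly at the level of exponents.

**Related work** The same backup appears in Stochastic-Power-UCT [4]. There, as in [5], a polynomial exploration bonus gives a root error of $O(n^{-1/2})$. Particle representations have recently been carried over to risk-sensitive planning [6]. Our results concern the bonus-free algorithm of [1].

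Known lower bounds for tree search exploit decisions below the root. These decisions cause very long transients [7, 8], and they give a parent bandit heavy-tailed estimates to work with [9]. Our mechanism needs neither effect. It operates when all estimates below the root are unbiased and concentrate exponentially.

The closest earlier result is due to Fan and Glynn [10]. They show that optimized UCB algorithms can have polynomial regret under a misspecified variance or autocorrelation, with tail exponents given by ratios of divergences. Our exponent is a ratio of this kind. Here the dependence comes from the planner's own backup, it is non-stationary, and the infimum ranges over time-dependent deviations. Polynomial regret of Thompson sampling under unsuitable priors appears in [11]. The limiting particle law is the target of one-step distributional reinforcement learning [12].

Our upper bounds use the threshold decomposition of Agrawal and Goyal [13]. Dirichlet tail estimates like those in Lemma 3 appear in [2, 14], and we prove the versions that we need.

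**Outline and contribution** Sections 2 and 3 describe the model and the algorithm. We then prove three groups of results.

(i) Section 4.1 gives the exact regret exponent when all moves below the root are forced. It also shows that typical runs hide the failure.

(ii) Section 4.2 evaluates the exponent for small gaps and for large depths, and finds the order of the worst-case regret.

(iii) Section 4.3 extends the lower bound to trees with decisions at every node, and determines the error of the root value.

## 2 Setting

**Search tree** We consider a finite tree with stochastic transitions and $K\ge2$ root actions. A trajectory following a root action is
$$\omega=(r_0,s_1,r_1,\dots,s_d,r_d).$$
Given the past, the law of $(r_j,s_{j+1})$ depends only on $s_j$ and the action taken there. Discounting is absorbed into the rewards, and $r_j\in[0,\bar r_j]$ with $\sum_j\bar r_j\le1$. Trajectories thus lie in a compact space $\Omega$. We write $V(s)$ for the optimal value of $s$.

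A tree is *forced* if every state below the root has one action. A *corridor of length $d$* is a root action followed by $d$ forced moves with deterministic transitions, whose only reward is $r_d\in[0,1]$.

**Regret** Let $\mu_a$ be the optimal value of root action $a$, ordered so that $1>\mu_1>\mu_2\ge\dots\ge\mu_K$. Put $\mu=\mu_1$, $c=\mu_2$ and $\Delta=\mu-c$. If $T_a(n)$ counts the selections of $a$ in $n$ trajectories, the regret is
$$R_n=\sum_a(\mu-\mu_a)\,\mathbb E\,T_a(n).$$

**Hidden variance** Let $P$ be the trajectory law of action 1 followed by optimal play. With $V(s_0)=\mu$ and $V(s_{d+1})=0$, define the martingale differences and their variances
$$\xi_j=r_j+V(s_{j+1})-V(s_j),\qquad \sigma_j^2=\mathbb E_P\,\xi_j^2.$$
The return has variance $\sum_j\sigma_j^2$. The action has *hidden variance* if $\sigma_j>0$ for some $j\ge1$, and the same definition applies to the other actions. We set
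$$B_j=\binom{2j}{j},\qquad \bar\sigma^2=\sum_{j=0}^dB_j\sigma_j^2.$$

## 3 Particle Thompson Sampling in Tree Search

### 3.1 Value Backup

As in the analysis of [1], every trajectory runs to full depth. Nodes are updated from the bottom up. A visited action receives the particle $r+\widehat V(s')$, and $\widehat Q(s,a)$ is the mean of the particles it has received. For a fixed $p\ge1$ and current visit counts $T_{s,a}$ and $T_s$,
$$\widehat V(s)=\Big(\sum_a\frac{T_{s,a}}{T_s}\widehat Q(s,a)^p\Big)^{1/p}.$$

The *tape* of an action is the sequence $Y_1,Y_2,\dots$ of particles it would receive if it were selected forever. Tapes of different actions at a node are independent of one another and of that node's random draws.

In a forced tree, a tape is built from i.i.d. trajectories $\omega_1,\omega_2,\dots$. Let $(A_jz)_k$ be the average of $z_i$ over those $i\le k$ with $s_j(\omega_i)=s_j(\omega_k)$. Then
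$$Y=r_0+A_1\big(r_1+A_2(r_2+\dots+A_dr_d)\big).\tag{1}$$

### 3.2 Action Selection

Each action also holds one optimistic particle at $1$. With $m$ received particles, it draws
$$\phi=\frac{E_0+\sum_{k=1}^mY_kE_k}{E_0+\sum_{k=1}^mE_k},$$
where the $E_k$ are fresh standard exponential variables. This is the Dirichlet reweighting of [1]. The largest draw is selected, with ties broken arbitrarily.

For a law $G$ on $[0,1]$ and $0\le b<1$, put
$$\mathcal K(G,b)=\max_{0\le s\le1}\int\log\Big(1+s\,\frac{b-y}{1-b}\Big)G(dy).$$
Honda and Takemura [15] show that this is the minimum of $\mathrm{KL}(G\|G')$ over laws $G'$ on $[0,1]$ with mean at least $b$.

## 4 Theoretical analysis

All proofs are in the appendix.

### 4.1 Non-stationary multi-armed bandit

The root of a forced tree is a bandit with tapes (1). We describe its rare behaviour by a continuous-time version of that formula.

Let $\rho$ be a probability measure on $[0,1]\times\Omega$, and set $y_d(t,\omega)=r_d$. For $j=d,\dots,1$, let $v_j(t,s)$ be the $\rho$-average of $y_j$ over $[0,t]\times\{s_j=s\}$, or $0$ if this set is null, and put
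$$y_{j-1}(t,\omega)=r_{j-1}+v_j(t,s_j).$$
Let $\Pi\rho$ be the law of $y_0$ under $\rho$. If $\rho=dt\,\nu_t(d\omega)$ with probability laws $\nu_t$, its cost is $J(\rho)=\int_0^1\mathrm{KL}(\nu_t\|P)\,dt$. Otherwise $J(\rho)=\infty$.

**Definition 1.** With $\inf\emptyset=\infty$,
$$\theta(c)=\inf\Big\{\frac{J(\rho)}{\mathcal K(\Pi\rho,c)}:\ \mathcal K(\Pi\rho,c)>0\Big\}.$$

The numerator measures how unlikely a bad start is. The denominator measures how long PATS then neglects the best action.

**Theorem 1 (Exact exponent).** *On a forced tree, $R_n=O(\log n)$ if $\theta(c)>1$. If $\theta(c)\le1$, then*
$$\lim_{n\to\infty}\frac{\log(1+R_n)}{\log n}=1-\theta(c).$$

Conditioning on the tapes gives a different picture. Let $G_a$ be the law of $r_0+V(s_1)$ under action $a$, and let $H_a$ be the law of its return.

**Theorem 2 (Typical tapes).** *On a forced tree, for each $a\ne1$, almost surely*
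$$\limsup_{n\to\infty}\frac{\mathbb E[T_a(n)\mid\text{tapes}]}{\log n}\le\frac1{\mathcal K(G_a,\mu)}.$$
*If $a$ has hidden variance, this is strictly below the Burnetas–Katehakis constant $1/\mathcal K(H_a,\mu)$.*

**Theorem 3 (Dichotomy).** *Consider a forced tree. If action 1 has no hidden variance, then $\theta(c)\ge1$ for all $c<\mu$. Otherwise*
$$\lim_{c\uparrow\mu}\theta(c)\le\frac{\sigma_0^2}{\bar\sigma^2}<1.$$

**Remark 1.** On almost every realization of the environment, PATS eventually explores an inferior action with hidden variance less than an optimal bandit algorithm must on average. Rare tapes carry the polynomial regret, so a few simulations can miss it.

### 4.2 Corridors

**Theorem 4 (Gap and depth).** *Let action 1 be a corridor of length $d\ge1$. Suppose its reward has variance $\sigma^2>0$ and essential infimum $x_0$.*

*(i) For fixed $d$, as $\Delta\downarrow0$,*
$$\theta(c)\sim\frac{2(1-\mu)\Delta}{B_d\,\sigma^2}.$$

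*(ii) For fixed $c\in(x_0,\mu)$, define $z$ by $\mathbb P(\mathcal N(0,1)>z)=\Delta/(\mu-x_0)$. As $d\to\infty$,*
$$\log\frac1{\theta(c)}=d+z\sqrt d+o(\sqrt d).$$

**Theorem 5 (Worst case).** *Fix $d\ge1$. Let $W_n$ be the supremum of $R_n$ over trees made of $K$ corridors of length $d$. Then*
$$\frac{B_d}{500}\le\liminf_{n\to\infty}\frac{W_n\log n}{n}\le\limsup_{n\to\infty}\frac{W_n\log n}{n}\le2048(K-1)B_d.$$

**Remark 2.** Constant tuning does not remove the failure. Give each received particle Dirichlet weight $\tau>0$ and the optimistic particle weight $w>0$. Against a constant alternative, the regret is still at least $n^{1-\theta(c)/\tau-o(1)}$, and $\theta(c)\to0$ with the gap. Raising the optimistic particle only rescales the instance.

### 4.3 Monte-Carlo Tree Search

The lower bound implied by Theorem 3 does not need forced moves.

**Theorem 6 (General trees).** *Let action 1 lead to any finite tree in which every state has a unique optimal action and value below $1$. Suppose that it has hidden variance, and that the only other root action pays the constant $c$. Run PATS at every node, with any $p\ge1$. Then*
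$$\liminf_{c\uparrow\mu}\ \liminf_{n\to\infty}\frac{\log R_n}{\log n}\ge1-\frac{\sigma_0^2}{\bar\sigma^2}>0.$$

Finally, consider the root estimate $\widehat V_n$. Its bias is called simple regret in [1].

**Theorem 7 (Root value).** *On a forced tree with $\theta(c)<1/2$, for every $p\ge1$, both $\mu-\mathbb E\widehat V_n$ and $\mathbb E|\widehat V_n-\mu|$ equal $n^{-\theta(c)+o(1)}$.*

**Remark 3.** By Theorem 4(i), one forced move makes this exponent arbitrarily small. The $O(n^{-1})$ bound in Theorem 6 of [1] therefore does not hold.

## 5 Examples

Let action 1 pay a fair coin in $\{0,1\}$, and let action 2 pay $0.45$. With immediate rewards, PATS is NPTS and has logarithmic regret.

Now insert one forced move. Taking $\nu_t=\mathrm{Bernoulli}(0.4)$ for all $t$ gives $\Pi\rho=\delta_{0.4}$, so
$$\theta\le\frac{0.4\log0.8+0.6\log1.2}{\log(0.6/0.55)}<0.232.$$
Inequality (7) below gives $\theta\ge0.11$. For large $n$, the regret lies between $n^{0.76}$ and $n^{0.9}$, and the root bias exceeds $n^{-0.24}$.

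Next, let the optimal return collect equal variance at each of four steps. Then $\bar\sigma^2=(1+2+6+20)\sigma_0^2$. As the gap closes, the lower bound of Theorem 6 on the regret exponent is $28/29$.

## 6 Conclusion

A forced move leaves the planning problem unchanged, yet it takes PATS from asymptotic optimality to a worst-case regret of order $n/\log n$. The particles display the variance $\sigma_0^2$, while the cost of shifting their mean is governed by $\sum_j\binom{2j}{j}\sigma_j^2$.

On forced trees there is a direct remedy, which is to store sampled returns as particles. The root then runs NPTS on i.i.d. data and the guarantee of [2] applies. The power mean can still be used to report values.

## A Outline

Section B contains the supporting lemmas. Sections C, D and E prove the results of Sections 4.1, 4.2 and 4.3. Section F states the limitations.

We write $F_{a,m}$ for the empirical law of the first $m$ particles of action $a$. Given its tape, $q_{a,m}(b)$ is the probability that a draw from these particles is at least $b$. We also use
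$$(Cf)(t)=\frac1t\int_0^tf(u)\,du,\qquad \ell_j(t)=\frac{\log^j(1/t)}{j!}.$$
The function $\ell_j$ is the density of a product of $j+1$ independent uniform variables. Hence $\int_0^1C^jf=\int_0^1\ell_jf$. Direct integration gives $\int_0^1\ell_j^2=B_j$.

## B Supporting Lemmas

**Lemma 1.** *The function $\mathcal K(G,b)$ is jointly continuous for the weak topology and nondecreasing in $b$. It is positive exactly when $\operatorname{mean}(G)<b$, and*
$$\mathcal K(G,b)\le\min\Big\{\frac{(b-\operatorname{mean}(G))_+}{1-b},\ \log\frac1{1-b}\Big\}.$$

*Proof.* The quantity $u=(b-y)/(1-b)$ is nondecreasing in $b$ and lies in $[-1,b/(1-b)]$. Together with $\log(1+x)\le x$, this gives monotonicity and the bounds. Positivity follows from the derivative at $s=0$.

Since $1+(1-\delta)su\ge(1-\delta)(1+su)$, restricting $s$ to $[0,1-\delta]$ lowers $\mathcal K$ by at most $-\log(1-\delta)$. The restricted maximum is jointly continuous, so its uniform limit is too. ∎

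**Lemma 2.** *In a forced tree, $F_{1,m}$ satisfies the large deviation principle with speed $m$ and good rate function $I(G)=\inf\{J(\rho):\Pi\rho=G\}$. The only zero of $I$ is $G_1$. The analogous statement holds for every action.*

*Proof.* We use the sample-path form of Sanov's theorem [16]: for i.i.d. $\omega_k\sim P$, the measures
$$L_m=\frac1m\sum_{k\le m}\delta_{(k/m,\omega_k)}$$
satisfy the large deviation principle in the weak topology, with good rate function $J$. By (1), $F_{1,m}=\Pi L_m$. The contraction principle needs continuity of $\Pi$ only at points where $J<\infty$ [17, Section 4.2.1].

Let $\rho_m\to\rho$, where $\rho$ has Lebesgue time marginal. We claim that for $\rho$-almost every $(t,\omega)$,
$$y_j^{\rho_m}(t_m,\omega_m)\to y_j^\rho(t,\omega)\quad\text{whenever }(t_m,\omega_m)\to(t,\omega).$$
This is clear for $j=d$. Assume it for $j$ and let $t_m\to t$. Since $\rho(\{t\}\times\Omega)=0$, the extended continuous mapping theorem shows that the numerator and denominator of $v_j^{\rho_m}(t_m,s)$ converge to those of $v_j^\rho(t,s)$. The limiting denominator at $(t,s_j(\omega))$ is positive for $\rho$-almost every $(t,\omega)$. This proves the claim for $j-1$. The case $j=0$ gives $\Pi\rho_m\to\Pi\rho$.

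Finally, $J$ vanishes only at $dt\otimes P$. There $v_j=V$ and $\Pi\rho=G_1$. ∎

**Lemma 3.** *Let $y_1,\dots,y_m\in[0,1]$ have empirical law $F$ and mean $\bar y$. For $0\le b<1$, put $q(b)=\mathbb P(\phi\ge b)$, $u_k=(b-y_k)/(1-b)$ and $Z=\sum_ku_kE_k$. Then:*

*(i) $q(b)=\mathbb E\min(1,e^{-Z})\le e^{-m\mathcal K(F,b)}$.*

*(ii) If $0<\eta<1-b$, then $q(b)\ge\exp\big(-m\mathcal K(F,b+\eta)-\sqrt m/\eta\big)$.*

*(iii) For $\varepsilon>0$, $\mathbb P\big(|\phi-\bar y|\ge\varepsilon+\frac1{m+1}\big)\le2e^{-m\varepsilon^2/4}$.*

*Proof.* (i) The event $\phi\ge b$ is the event $E_0\ge Z$. For $s\in[0,1]$ we have $\min(1,e^{-Z})\le e^{-sZ}$, whose mean is $\prod_k(1+su_k)^{-1}$.

(ii) Replace $u_k$ by $\tilde u_k=(b+\eta-y_k)/(1-b)\in[-1+\eta,1/\eta]$. This only decreases the expectation in (i). Let $s$ maximize $\Lambda(s)=\sum_k\log(1+s\tilde u_k)$ on $[0,1]$, so that $\Lambda(s)\le m\mathcal K(F,b+\eta)$.

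Under the measure $\mathbb Q$ with density $e^{\Lambda(s)-sZ}$, the variable $Z$ is a sum of independent standard exponentials with coefficients $\tilde u_k/(1+s\tilde u_k)$. These have modulus at most $1/\eta$. So $Z$ has mean $\Lambda'(s)$ and standard deviation at most $\sqrt m/\eta$. Moreover,
$$q(b)\ge e^{-\Lambda(s)}\,\mathbb E_{\mathbb Q}e^{-f(Z)},\qquad f(z)=sz_-+(1-s)z_+.$$
The function $f$ is 1-Lipschitz, and $f(\Lambda'(s))=0$ by optimality of $s$. Jensen's inequality finishes the proof.

(iii) Include $y_0=1$. The mean $\tilde y$ of all $m+1$ particles is within $1/(m+1)$ of $\bar y$. For $b=\tilde y+\varepsilon\le1$, Chernoff's bound gives
$$\mathbb P(\phi\ge b)\le\prod_{k=0}^m\big(1+\tfrac\varepsilon2(b-y_k)\big)^{-1}\le e^{-(m+1)\varepsilon^2/4}.$$
We used $\log(1+x)\ge x-x^2$ for $|x|\le1/2$. The lower tail is symmetric. ∎

In a forced tree, Lemmas 2 and 3(iii) imply that
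$$\mathbb E\,q_{a,m}(b)\ \ (b>\mu_a)\quad\text{and}\quad\mathbb E[1-q_{a,m}(b)]\ \ (b<\mu_a)\quad\text{decay exponentially in }m.\tag{2}$$

**Lemma 4.** *Fix arbitrary tapes at a node. For $a\ne1$, $0\le b<1$ and $m\ge0$:*

*(i) $\displaystyle\mathbb E\,T_a(n)\le\sum_{i<n}\min\{1,nq_{a,i}(b)\}+\min\Big\{n,\sum_{i<n}\Big(\frac1{q_{1,i}(b)}-1\Big)\Big\}$.*

*(ii) $\displaystyle\mathbb P(T_1(n)\le m)\ge\prod_{i\ge0}q_{a,i}(b)-n\,q_{1,m}(b)$.*

*Proof.* Call a round *low* if all draws are below $b$.

(i) While $a$ has $i$ particles, it is selected at most once. It is selected with a draw of at least $b$ with probability at most $nq_{a,i}(b)$. Every other selection of $a$ occurs in a low round.

Suppose action 1 has $i$ particles and all other draws are below $b$. With probability $q_{1,i}(b)$, action 1 draws at least $b$ and is selected. Otherwise the round is low. The expected number of low rounds at this count is therefore at most $1/q_{1,i}(b)-1$.

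(ii) Put $Z_k=\prod_{i\ge k}q_{a,i}(b)$, which is nondecreasing in $k$. Consider the process
$$Z_{T_a(t)}\mathbf 1\{\text{no low round up to time }t\}.$$
If another action draws at least $b$, the process cannot decrease. If none does, a current value $Z_k$ has conditional mean $q_{a,k}(b)Z_{k+1}=Z_k$ after the round. The process is thus a submartingale bounded by $1$, and no low round occurs with probability at least $Z_0$.

Without a low round, selection number $m+1$ of action 1 requires a draw of at least $b$ from its first $m$ particles. This has probability at most $nq_{1,m}(b)$. ∎

**Lemma 5.** *Fix $\delta\in(0,1)$, and put $w_j=\ell_j\mathbf 1_{(\delta,1]}$ and $\bar\sigma_\delta^2=\sum_j\sigma_j^2\int w_j^2$. For small $\varepsilon>0$, define*
$$\rho_{\delta,\varepsilon}=(1-\varepsilon h)\,dt\otimes P,\qquad h(t,\omega)=\sum_jw_j(t)\xi_j(\omega).$$
*As $\varepsilon\to0$, we have $y_0=\mu+\xi_0+O(\varepsilon)$ uniformly outside a null set, and*
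$$J(\rho_{\delta,\varepsilon})=\tfrac12\varepsilon^2\bar\sigma_\delta^2+O(\varepsilon^3),\qquad\operatorname{mean}(\Pi\rho_{\delta,\varepsilon})=\mu-\varepsilon\bar\sigma_\delta^2+O(\varepsilon^2).$$

*Proof.* The function $h$ is bounded, it is centered for each $t$, and the $\xi_j$ are orthogonal. Taylor expansion gives the formula for $J$.

Put $e_j=v_j-V$ and $e_{d+1}=0$. With $e_{j+1}$ evaluated at $s_{j+1}$,
$$e_j(\cdot,s)=\frac{C\,\mathbb E_P[(\xi_j+e_{j+1})(1-\varepsilon h)\mid s_j=s]}{C\,\mathbb E_P[1-\varepsilon h\mid s_j=s]}.$$
The Markov property gives $\mathbb E_P[\xi_j\mid s_j]=0$ and $\mathbb E_P[\xi_jh\mid s_j]=w_j\mathbb E_P[\xi_j^2\mid s_j]$. By downward induction, $e_j=O(\varepsilon)$ uniformly, and $\bar e_j(t)=\mathbb E_Pe_j(t,s_j)$ satisfies
$$\bar e_j=C(\bar e_{j+1}-\varepsilon\sigma_j^2w_j)+O(\varepsilon^2).$$
Since $y_0=\mu+\xi_0+e_1$, its mean under $\rho_{\delta,\varepsilon}$ is $\mu-\varepsilon\sum_j\sigma_j^2\int C^jw_j+O(\varepsilon^2)$. Finally, $\int C^jw_j=\int\ell_jw_j=\int w_j^2$. ∎

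**Lemma 6.** *Let $\pi_1,\dots,\pi_k$ be the weights of the $j$-fold running average at index $k$, where $j\ge1$. Then $k\sum_i\pi_i^2\le B_{j-1}$. As $k\to\infty$, the left side tends to $B_{j-1}$ and $\max_i\pi_i=o(k^{-1/2})$.*

*Proof.* Let $U_1,\dots,U_j$ be independent uniform variables with product $U$. Then $\pi$ is the law of $N_j$, where $N_0=k$ and $N_i=\lceil U_iN_{i-1}\rceil$. As a mixture of uniform laws on initial segments, $\pi$ is nonincreasing. Also $kU\le N_j\le kU+j$.

Let $\pi'$ be the law of $\lceil kU\rceil$. Its partial sums dominate those of $\pi$, so summation by parts gives $\sum\pi_i^2\le\sum\pi_i\pi_i'$. Two applications of Cauchy–Schwarz yield
$$\sum\pi_i^2\le\sum\pi_i'^2\le\frac1k\int\ell_{j-1}^2.$$
Similarly, $\pi_1\le\int_0^{1/k}\ell_{j-1}=o(k^{-1/2})$. The step densities $k\pi_{\lceil kt\rceil}$ converge weakly to $\ell_{j-1}$. Lower semicontinuity of the $L^2$ norm gives the limit. ∎

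## C Regret of PATS in Non-stationary multi-armed bandits

### Proof of Theorem 1

*Right continuity of $\theta$.* The function $\theta$ is nonincreasing. Suppose $c_i\downarrow c$ and $\theta(c_i)<\kappa<\infty$. Choose $\rho_i$ with $J(\rho_i)<\kappa\,\mathcal K(\Pi\rho_i,c_i)$. By Lemma 1, these costs are bounded and $\operatorname{mean}(\Pi\rho_i)<c_i$.

A subsequential limit $\rho$ satisfies $J(\rho)\le\kappa\,\mathcal K(\Pi\rho,c)$ and $\operatorname{mean}(\Pi\rho)\le c<\mu$. The second inequality forces $J(\rho)>0$. Hence $\mathcal K(\Pi\rho,c)>0$ and $\theta(c)\le\kappa$, which proves right continuity.

*Upper bound.* Let $0<\kappa\le1$ and $\kappa<\kappa'<\theta(c)$. Choose $\eta>0$ with $c+2\eta<\mu$ and $\theta(c+2\eta)\ge\kappa'$. Put $b=c+\eta$ and $q_m=q_{1,m}(b)$.

We have $\kappa'\mathcal K(G,b+\eta)\le I(G)$ for all $G$. Lemma 3(ii) and Varadhan's lemma give
$$\mathbb E\,q_m^{-\kappa'}\le\exp\Big(m\sup_G\big[\kappa'\mathcal K(G,b+\eta)-I(G)\big]+o(m)\Big)\le e^{o(m)}.$$
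By (2), every positive moment of $1-q_m$ decays exponentially. Hölder's inequality therefore gives $\sum_m\mathbb E(1/q_m-1)^\kappa<\infty$.

Apply Lemma 4(i). Its first sum has expectation $O(\log n)$ by (2). For its second term, use $\min\{n,\sum x_m\}\le n^{1-\kappa}\sum x_m^\kappa$. We obtain
$$R_n=O(\log n+n^{1-\kappa}).$$
Take $\kappa=1$ if $\theta(c)>1$, and otherwise let $\kappa\uparrow\theta(c)$.

*Lower bound.* Fix $\rho$ with $J(\rho)<\infty$, and numbers $0<g<g'<\mathcal K(\Pi\rho,c)$. Choose $b\in(0,c)$ with $\mathcal K(\Pi\rho,b)>g'$. By Lemmas 1 and 2,
$$\mathbb P\big(\mathcal K(F_{1,m},b)>g'\big)\ge e^{-mJ(\rho)-o(m)}.\tag{3}$$
Take $m=\lceil(\log n)/g\rceil$. On the event in (3), Lemma 3(i) gives $nq_{1,m}(b)\le n^{1-g'/g}\to0$.

The product $Z_0=\prod_iq_{2,i}(b)$ is independent of that event. Its factors are positive, and $\sum_i(1-q_{2,i}(b))<\infty$ almost surely by (2). So $\mathbb EZ_0>0$. Lemma 4(ii) now gives
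$$R_n\ge\Delta(n-m)(\mathbb EZ_0-o(1))\,n^{-J(\rho)/g-o(1)}.$$
Letting $g\uparrow\mathcal K(\Pi\rho,c)$ yields
$$\liminf_{n\to\infty}\frac{\log R_n}{\log n}\ge1-\frac{J(\rho)}{\mathcal K(\Pi\rho,c)}.\tag{4}$$
Optimize over $\rho$. ∎

For Remark 2, the exponential weights become gamma variables. Chernoff's bound with $s\le1-\delta$, and the proof of Lemma 1, give
$$q(b)\le\delta^{-w}\exp\big(-\tau m[\mathcal K(F,b)+\log(1-\delta)]\big).$$
A constant alternative has $Z_0=1$. Repeat the lower bound with $m=\lceil(\log n)/(\tau g)\rceil$ and $\delta$ so small that $g'+\log(1-\delta)>g$.

### Proof of Theorem 2

Fix $b\in(\mu_a,\mu)$. By (2), $\sum_m(1/q_{1,m}(b)-1)$ is almost surely finite. By Lemma 2 and Borel–Cantelli, $F_{a,m}\to G_a$ almost surely. Lemmas 3(i) and 4(i) therefore bound the limit superior by $1/\mathcal K(G_a,b)$. Let $b\uparrow\mu$ along a sequence.

The maximizing $s$ for $\mathcal K(H_a,\mu)$ is positive, and $r_0+V(s_1)$ is the conditional mean of the return given $(r_0,s_1)$. With hidden variance, the conditional Jensen inequality at this $s$ is strict. Hence $\mathcal K(G_a,\mu)>\mathcal K(H_a,\mu)$. ∎

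### Proof of Theorem 3

Without hidden variance, $y_0=\mu+\xi_0$ almost everywhere under every $\rho$ of finite cost. Data processing gives $J(\rho)\ge\mathrm{KL}(\Pi\rho\|G_1)\ge\mathcal K(\Pi\rho,c)$.

With hidden variance, take $\rho=\rho_{\delta,\varepsilon}$. For fixed $\beta>0$, choose $s=\beta\varepsilon(1-\mu)$ in the definition of $\mathcal K$. Lemma 5 gives
$$\mathcal K(\Pi\rho,\mu)\ge\varepsilon^2\big(\beta\bar\sigma_\delta^2-\tfrac12\beta^2\sigma_0^2\big)+O(\varepsilon^3).$$
Take $\beta=\bar\sigma_\delta^2/\sigma_0^2$, or let $\beta\to\infty$ if $\sigma_0=0$. Then
$$\limsup_{\varepsilon\downarrow0}\frac{J(\rho_{\delta,\varepsilon})}{\mathcal K(\Pi\rho_{\delta,\varepsilon},\mu)}\le\frac{\sigma_0^2}{\bar\sigma_\delta^2}.\tag{5}$$
For fixed $\rho$, $\mathcal K(\Pi\rho,c)\to\mathcal K(\Pi\rho,\mu)$ as $c\uparrow\mu$. Let $c\uparrow\mu$, then $\varepsilon\downarrow0$, then $\delta\downarrow0$. ∎

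## D Regret of PATS in corridors

### Proof of Theorem 4

For $\rho$ of finite cost $J$, let $\mu-\zeta(t)$ be the mean reward under $\nu_t$. Then $y_0=\mu-C^d\zeta$. Put $D=\int\ell_d\zeta$. Lemma 1 and Pinsker's inequality give
$$\mathcal K(\Pi\rho,c)\le\frac{(D-\Delta)_+}{1-c},\qquad\int\zeta^2\le\frac J2.\tag{6}$$
Cauchy–Schwarz gives $D^2\le B_dJ/2$. Since $D^2\ge4\Delta(D-\Delta)$, it follows that
$$\theta(c)\ge\frac{8\Delta(1-c)}{B_d}.\tag{7}$$

(i) For the upper bound, use Lemma 5 with $\varepsilon=2\Delta/\bar\sigma_\delta^2$. Here $\xi_0=0$, so the particles are $\mu+O(\Delta)$ and their mean is $\mu-2\Delta+O(\Delta^2)$. Taking $s=1$ gives
$$\mathcal K\ge\frac{\Delta}{1-\mu}+O(\Delta^2),\qquad J=\frac{2\Delta^2}{\bar\sigma_\delta^2}+O(\Delta^3).$$
Let $\Delta\downarrow0$ and then $\delta\downarrow0$, so that $\bar\sigma_\delta^2\to B_d\sigma^2$.

For the lower bound, it now suffices to consider $\rho$ with $J/\mathcal K=O(\Delta)$. Since $\mathcal K$ is bounded, these have $J=O(\Delta)$. Bernstein's moment generating function bound and the variational formula for relative entropy give
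$$\mathrm{KL}(\nu_t\|P)\ge\frac{\zeta(t)^2}{2(\sigma^2+|\zeta(t)|)}.$$
By Cauchy–Schwarz and (6),
$$D^2\le2J\int\ell_d^2(\sigma^2+|\zeta|)\le2J\Big(B_d\sigma^2+\|\ell_d^2\|_2\sqrt{J/2}\Big).$$
Combining this with (6) and $D^2\ge4\Delta(D-\Delta)$ gives $J/\mathcal K\ge2\Delta(1-c)/(B_d\sigma^2+o(1))$.

(ii) For a fixed $z'$, put $t_d=e^{-d-z'\sqrt d}$. By the central limit theorem, a product of $d$ or $d+1$ uniform variables is at most $t_d$ with probability tending to $\mathbb P(\mathcal N(0,1)>z')$.

First let $z'<z$. Condition the reward law on a small neighbourhood of $x_0$. This gives a law $\nu$ of finite relative entropy whose mean $x$ satisfies $(\mu-x)\mathbb P(\mathcal N(0,1)>z')>\Delta$. Use $\nu$ on $[0,t_d]$ and the true law afterwards. Then $J=O(t_d)$, and for all $t\le1$,
$$y_0(t)\le\mu-(\mu-x)\,\mathbb P(U_1\cdots U_d\le t_d).$$
For large $d$ this is below $c$ by a fixed margin. So $\mathcal K$ is bounded away from zero and $\theta=O(t_d)$.

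Now let $z'>z$, and let $\rho$ have $J<\infty$ and $\mathcal K>0$. Since $\ell_d$ is a decreasing density, $\int_{t_d}^1\ell_d^2\le\ell_d(t_d)\le1/t_d$. By (6),
$$\Delta<D\le(\mu-x_0)\int_0^{t_d}\ell_d+\sqrt{\frac J{2t_d}}.$$
The first term on the right converges to a number below $\Delta$. Hence $J$ is at least a constant times $t_d$. Since $\mathcal K$ is bounded, the same holds for $\theta$. Let $z'\to z$ from both sides. ∎

### Proof of Theorem 5

Write $L=\log n$ and $B=B_d$.

*Lower bound.* Let action 1 pay a fair coin. Let the other actions pay $c=1/2-\Delta$, where $\Delta=B/(64L)$. Take $m=\lceil64L^2/B\rceil$, so that $m\Delta\sim L$.

The particle mean is a $(d+1)$-fold running average. By Lemma 6 and Lindeberg's theorem, $M=\sum_{k\le m}(1/2-Y_k)$ satisfies $M/(4L)\Rightarrow\mathcal N(0,1)$. Taking $s=(1-c)/2$ gives
$$m\mathcal K(F_{1,m},c)\ge\tfrac12(M-m\Delta)-\tfrac14\sum_{k\le m}(c-Y_k)^2.$$
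By Lemma 6, the last sum has expectation at most $m\Delta^2+B(1+\log m)=o(L)$. So the left side exceeds $1.4L$ with probability at least $\mathbb P(\mathcal N(0,1)\ge1)-o(1)$.

Since $q_{2,i}(c)=1$ for all $i$, Lemmas 3(i) and 4(ii) give $R_n\ge(0.158-o(1))\Delta n$. This proves the bound, because $0.158/64>1/500$.

*Upper bound.* Fix $a\ne1$, and in this part write $\Delta=\mu-\mu_a$. If $\Delta\le1/L$, the action contributes at most $n/L$. Otherwise apply Lemma 4(i) with $b=\mu-\Delta/2$.

For $m\ge L^4$, Hoeffding's inequality and Lemmas 6 and 3(iii) bound both $\mathbb Eq_{a,m}(b)$ and $\mathbb E[1-q_{1,m}(b)]$ by
$$2e^{-L^2/(32B)}+2e^{-L^2/256}\le n^{-3}.$$
This holds for large $n$, uniformly over instances. Since $\min\{n,1/q-1\}\le(n+1)(1-q)$, these indices contribute $O(1)$. The rest of the first sum in Lemma 4(i) is $O(L^4)$.

For $m<L^4$, put $D_m=\sum_{k\le m}|Y_k-\mu|$ on the tape of action 1. Given the tape, Markov's inequality gives $\sum_k|Y_k-\mu|E_k\le4D_m$ with probability at least $3/4$. Also,
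$$\mathbb P\Big(\sum_{k=1}^mE_k<m/2\Big)=\mathbb P(\mathrm{Poisson}(m/2)\ge m)\le\tfrac12\qquad(m\ge1).$$
The identity in Lemma 3(i) therefore yields
$$q_{1,m}(b)\ge\tfrac14\exp\Big(-\frac{(4D_m-\Delta m/4)_+}{1-b}\Big).$$
Let $m_0=(1-b)L/\Delta$, and let $\mathcal E$ be the event that $D_m>\Delta(m+2m_0)/16$ for some $m$. Outside $\mathcal E$, every $q_{1,m}(b)$ is at least $n^{-1/2}/4$. Hence
$$\mathbb E\,T_a(n)\le n\,\mathbb P(\mathcal E)+O(L^4\sqrt n).$$

Let $\sigma^2$ be the reward variance of action 1. Minkowski's inequality and Lemma 6 give $\mathbb ED_m^2\le4B_{d-1}\sigma^2m\le2B\sigma^2m$. On $\mathcal E$, some $i\ge0$ has $D_{\lfloor2^{i+1}m_0\rfloor}>\Delta2^im_0/16$. Therefore
$$\mathbb P(\mathcal E)\le\sum_{i\ge0}\frac{1024B\sigma^2}{\Delta^22^im_0}=\frac{2048B\sigma^2}{\Delta(1-b)L}\le\frac{2048B}{\Delta L},$$
because $\sigma^2\le\mu(1-\mu)\le1-b$. Multiply by $\Delta$ and sum over $a$. ∎

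## E Regret and value error in Monte-Carlo Tree Search

### Proof of Theorem 6

*Step 1: typical behaviour.* We claim that at every node below the root, as its visit count $k$ grows, the following hold almost surely:

- The particle mean of each tape converges to the optimal action value.
- Suboptimal actions receive $o(k)$ visits, and $\widehat V(s)\to V(s)$.
- Every action is selected infinitely often.

We argue by induction from the leaves. Convergence at the children and the strong law give the first statement.

Choose $b$ between the two largest action values. By Lemma 3(iii), along almost every set of tapes, $1-q$ decays exponentially for the best action and $q$ does so for the others. Lemma 4(i) bounds the conditional expected number of suboptimal visits by $O(\log k)$. Markov's inequality and Borel–Cantelli along $k=2^i$ give the second statement.

Finally, take $b'\in(V(s),1)$. An action selected finitely often eventually has a fixed positive probability of drawing above $b'$. For an action selected infinitely often, this probability tends to zero. If actions of the first kind existed, the conditional Borel–Cantelli lemma would select one of them infinitely often. This proves the claim.

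*Step 2: producing a bad start.* Fix $\rho=\rho_{\delta,\varepsilon}$, built from the optimal-policy law $P$. We prove (3) for small $\varepsilon$. Trajectories now record their actions as well.

Run the subtree of action 1 for $\lfloor\delta m\rfloor$ trajectories. By Step 1, only $o(m)$ of them use a suboptimal action. Couple each trajectory with an independent sample from $P$ until its first such action. Their contribution to $L_m$ then converges to $dt\otimes P$ on $[0,\delta]$, which is the restriction of $\rho$. At each node reachable under $P$, all action counts tend to infinity and all action estimates converge. We restrict to an event of probability $1-o(1)$ on which these convergences hold with deterministic tolerances.

For the remaining trajectories, draw independent samples from $P$. Use them as the environment's outcomes for as long as PATS chooses optimal actions. By the sample-path Sanov theorem, with probability at least $e^{-mJ(\rho)-o(m)}$ their contribution to $L_m$ is within $o(1)$ of $\rho$ on $(\delta,1]$. Restrict to this event too.

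Consider the run in which PATS follows all these samples. In it, $L_m\to\rho$. The induction in Lemma 2 applies to this run: suboptimal actions have vanishing visit shares and bounded estimates, so each power mean has the same limit as the plain average. Thus $F_{1,m}\to\Pi\rho$.

The same induction shows that the estimate of each optimal action converges to $v_j(t,s)$, uniformly for $t\in[\delta,1]$. By the proof of Lemma 5, $v_j=V+O(\varepsilon)$. For small $\varepsilon$, this exceeds the estimates of the other actions by a fixed margin.

All counts tend to infinity. By Lemma 3(iii), each required selection therefore has conditional probability $1-o(1)$, uniformly along the run. PATS follows all the samples with probability at least $(1-o(1))^{dm}=e^{-o(m)}$. This proves (3).

*Step 3: conclusion.* The derivation of (4) used only (3) about the tape of action 1. So (4) holds for $\rho_{\delta,\varepsilon}$. Let $c\uparrow\mu$, apply (5), and let $\delta\downarrow0$. ∎

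### Proof of Theorem 7

Each $A_j$ fixes functions of $s_j$. For any action, with its own martingale differences, (1) therefore gives
$$Y-\mu_a=\sum_{j=0}^dA_1\cdots A_j\,\xi_j.$$
Each $A_j$ is a direct sum of running averages, so its $\ell^2$ norm is at most $2$ by Hardy's inequality.

Condition on all states up to depth $j$. The sum of the first $m$ entries of $A_1\cdots A_j\xi_j$ is then a weighted sum of independent centered variables in $[-1,1]$. The squared weights total at most $4^jm$. Hoeffding's inequality and a union bound show that
$$\eta_n=\frac pn\sum_a\max_{m\le n}\Big|\sum_{k\le m}(Y_{a,k}-\mu_a)\Big|\quad\text{satisfies}\quad\mathbb E\eta_n=O\Big(\sqrt{\frac{\log n}{n}}\Big).$$

Put $X_n=\sum_a\frac{T_a(n)}n(\mu^p-\mu_a^p)\ge0$. Then $\mathbb EX_n$ has the order of $R_n/n$, and $|\mu^p-\widehat V_n^p-X_n|\le\eta_n$.

For $v\in[0,1]\setminus\{\mu\}$, the ratio $(\mu-v)/(\mu^p-v^p)$ lies between two positive constants $c_1\le c_2$. Consequently,
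$$c_1X_n-c_2\eta_n\le\mu-\widehat V_n\le|\mu-\widehat V_n|\le c_2(X_n+\eta_n).$$
By Theorem 1, $\mathbb EX_n=n^{-\theta(c)+o(1)}$. This dominates $\mathbb E\eta_n$ when $\theta(c)<1/2$. ∎

## F Limitations

**Decisions below the root.** The exponent is exact for forced trees. On general trees we prove only a lower bound, and deeper decisions may make the regret larger.

**Constants.** The results are asymptotic in $n$ for fixed depth. The constants in Theorem 5, including the factor $K-1$, are not optimized.

**Other algorithms.** We do not analyze the categorical algorithm CATS or variants of PATS with an added exploration bonus.
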